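\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Y}{\mathcal{Y}}

\title{Credits vs.\ Discounts on Tolled Chain Networks:\\ A Short Proof of the Comparison Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Express lane operators can assist low-income users with travel credits or with toll discounts. Chiu, Jalota, and Pavone showed that on a chain of highway segments, the best discount policy has societal cost no greater than the best credit policy. Their theorem assumes that revenue is weighted at least as heavily as the costs of eligible users, that these users are priced out of tolled lanes when unsubsidized, and that the planner's constraints involve only their total lane flows. We give a short, self-contained proof of this theorem in full. One elementary lemma shows that, under credits, no eligible user values the time saved in an express lane above its toll. A single formula then gives the discount, and the cost comparison follows from the definition of equilibrium. The proof uses no convex program, case distinction, or outside result, and it also yields the strict version of the theorem under the original additional hypotheses.
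\end{abstract}

\section{Introduction}
\label{sec:intro}

A toll keeps an express lane fast by excluding those who are unwilling or unable to pay. Two policies are used to restore access for low-income, or \emph{eligible}, users. Credit-based congestion pricing (CBCP) gives them a budget that can be spent only on tolls. Discount-based congestion pricing (DBCP) charges them a fraction of each toll.

\citet{CJP26} compared the two policies using a societal cost in which eligible users' costs have weight $\lambda_E$ and toll revenue is credited with weight $\lambda_R$. Their main result (Thm.~5.6 there) concerns chain networks on which eligible users need a subsidy to enter tolled lanes, with planner's constraints that see eligible flows only through their lane totals. It states that if $\lambda_R\ge\lambda_E$, then the optimal DBCP policy is at least as good as the optimal CBCP policy.

Their proof, the only one we know of, has five stages. It characterizes DBCP equilibria by a convex program (their Prop.~4.3), and decomposes that program over edges and periods (Lemma~5.8). It orders users by an ``effective value of time,'' using a result of \citet{CDR03} (Lemma~5.10). It constructs a discount in three cases (Lemma~5.11 and App.~A.1). Finally, it compares costs through a rearrangement computation (App.~A.2).

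\paragraph{Contributions:}
We prove the same theorem (Thm.~\ref{thm:main}) directly from the definitions. We keep the original idea of reassigning eligible users' express lane space by value of time, and replace the five stages by three observations.
\begin{enumerate}
\item At a CBCP equilibrium, each eligible user's willingness to pay for an express lane lies between zero and the toll (Lemma~\ref{lem:wtp}). This is our only lemma.
\item The discounted toll can be taken to be the lowest willingness to pay among the eligible users admitted, capped by the full toll. This formula involves no division, so zero tolls and equally fast lanes need no separate treatment.
\item The CBCP flow is a permitted deviation from the new DBCP equilibrium and involves the same total payment. Hence the equilibrium inequality already contains the cost comparison.
\end{enumerate}

Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:comparison} states the theorem and proves it; readers who know the model need only \eqref{eq:rule} and Sec.~\ref{sec:proof}. Sec.~\ref{sec:conclusion} concludes.

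\section{Related Work}
\label{sec:related}

The model in which some users pay with credits and the others with money is due to \citet{JLBP22}, who studied one highway segment. \citet{CJP24} compared credits and discounts in terms of eligible users' express lane access.

The closest work is \citet{CJP26}. The model below, the theorem, its corollary, and the reassignment of eligible users are theirs. Our discount also equals theirs wherever the express lane is strictly faster and carries eligible users. Both bounds of Lemma~\ref{lem:wtp} appear in some form in their App.~A.1, where the upper bound is inferred in one sentence from Assumption~\ref{as:priced}. That assumption concerns unsubsidized equilibria, whereas the bound is needed at a CBCP equilibrium, and our lemma supplies the connecting argument. The half-demand threshold in that argument also occurs in their App.~C.1, in a sufficient condition for the assumption.

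Our cost comparison is the standard argument for the first welfare theorem: add up the users' optimality conditions and cancel the payments. In routing, the link between tolls and cheapest assignments with prescribed loads underlies the work of \citet{FJM04}, \citet{KK04}, and \citet{YH04}. The broader choice between pricing and rationing a fixed supply is studied by \citet{W77} and, with a welfare weight on revenue, by \citet{ADK24}. We use no result from these papers.

\section{CBCP and DBCP Policies}
\label{sec:model}

This section restates the model of \citet{CJP26} in slightly condensed notation.

\subsection{Setup}

An acyclic network with edge set $E$ is used in periods $t\in[T]=\{1,\dots,T\}$. Every edge $e$ has an express lane ($k=1$) and a toll-free general-purpose (GP) lane ($k=2$), both with the same strictly increasing latency function $\ell_e$. The original model also takes $\ell_e$ convex, which we do not need.

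There are finitely many user groups, divided into eligible groups $G^E$ and ineligible groups $G^I$. Group $g$ has an origin, a destination, a demand $d^g>0$, and a value of time (VoT) $v_t^g>0$ in period $t$. Let $G_e$ be the set of groups with a route through $e$, and put
\[
G_e^E=G_e\cap G^E,\qquad G_e^I=G_e\cap G^I,\qquad d_e=\sum_{g\in G_e}d^g.
\]
A flow $y=(y^g_{e,k,t})$, with components for $g\in G_e$, is \emph{admissible} if it is nonnegative and, in every period, routes the demand of each group from its origin to its destination. We write $\Y$ for the set of admissible flows. The \emph{lane flows} of $y$ are $x_{e,k,t}=\sum_{g\in G_e}y^g_{e,k,t}$.

A policy sets express lane tolls $\tau=(\tau_{e,t})\ge0$ and determines the price $\pi^g_{e,t}$ that group $g$ pays out of pocket. With latencies fixed by the lane flows $x$, the cost to $g$ of following a flow $z\in\Y$ is
\begin{equation}
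C^g(z\mid x)=\sum_{t\in[T]}\ \sum_{e:\,g\in G_e}\Big(\pi^g_{e,t}\,z^g_{e,1,t}+\sum_{k=1}^2 v_t^g\,\ell_e(x_{e,k,t})\,z^g_{e,k,t}\Big).
\end{equation}

\subsection{Discount-Based Congestion Pricing (DBCP)}

A DBCP policy $(\tau,\alpha)$ has discounts $\alpha_{e,t}\in[0,1]$. The price $\pi^g_{e,t}$ is $(1-\alpha_{e,t})\tau_{e,t}$ for eligible groups and $\tau_{e,t}$ for ineligible groups.

\begin{definition}[\textbf{DBCP Equilibrium}]
A flow $y\in\Y$ with lane flows $x$ is a $(\tau,\alpha)$-DBCP equilibrium if, for every group $g$ and every $z\in\Y$,
\begin{equation}\label{eq:equilibrium}
C^g(y\mid x)\le C^g(z\mid x).
\end{equation}
\end{definition}

\subsection{Credit-Based Congestion Pricing (CBCP)}

A CBCP policy $(\tau,B)$ gives each eligible group a budget $B^g\ge0$. The price $\pi^g_{e,t}$ is $0$ for eligible groups and $\tau_{e,t}$ for ineligible groups. A flow $y\in\Y$ is \emph{within budget} if $\sum_{e,t}\tau_{e,t}\,y^g_{e,1,t}\le B^g$ for all $g\in G^E$.

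\begin{definition}[\textbf{CBCP Equilibrium}]
A flow $y\in\Y$ with lane flows $x$ is a $(\tau,B)$-CBCP equilibrium if it is within budget and \eqref{eq:equilibrium} holds for every group $g$ and every $z\in\Y$ within budget.
\end{definition}

\section{Comparing CBCP and DBCP on Chain Networks}
\label{sec:comparison}

We first give the planner's objective (Sec.~\ref{sec:objective}) and the remaining assumptions (Sec.~\ref{sec:assumptions}), then the theorem (Sec.~\ref{sec:result}) and its proof (Sec.~\ref{sec:proof}). Assumptions are numbered as in \citet{CJP26}.

\subsection{Societal Cost Objective}
\label{sec:objective}

For a flow $y$ with lane flows $x$, the total time cost and the total out-of-pocket payment of eligible users are
\[
L^E(y)=\sum_{e,k,t}\ \sum_{g\in G_e^E}v_t^g\,\ell_e(x_{e,k,t})\,y^g_{e,k,t},
\qquad
P^E(y)=\sum_{e,t}\ \sum_{g\in G_e^E}\pi^g_{e,t}\,y^g_{e,1,t}.
\]
Define $L^I$ and $P^I$ in the same way for ineligible users. Given weights $\lambda_E,\lambda_R,\lambda_I\ge0$, the societal cost is
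\begin{equation}\label{eq:societal}
\lambda_E(L^E+P^E)+\lambda_I(L^I+P^I)-\lambda_R(P^E+P^I).
\end{equation}
We denote it by $f_D(y,\tau,\alpha)$ under DBCP, and by $f_C(y,\tau)$ under CBCP, where $P^E=0$. The planner also imposes constraints $h(y,\tau)\le0$, for a vector-valued function $h$. The optimal costs are
\begin{align*}
f_C^\star&=\inf\{f_C(y,\tau): y\text{ is a }(\tau,B)\text{-CBCP equilibrium},\ h(y,\tau)\le0\},\\
f_D^\star&=\inf\{f_D(y,\tau,\alpha): y\text{ is a }(\tau,\alpha)\text{-DBCP equilibrium},\ h(y,\tau)\le0\}.
\end{align*}
Each infimum runs over both the policy and the flow, and $\inf\emptyset=+\infty$.

\begin{assumption}\label{as:bounded}
The function $h$ is continuous, and the set where $h\le0$ is bounded.
\end{assumption}

\begin{assumption}\label{as:totals}
The value $h(y,\tau)$ is determined by $\tau$, the flows of the ineligible groups, and the eligible totals $\sum_{g\in G_e^E}y^g_{e,k,t}$.
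\end{assumption}

Assumption~\ref{as:bounded} is part of the original statement, but we will not use it.

\subsection{Key Assumptions and Their Implications}
\label{sec:assumptions}

\begin{assumption}\label{as:chain}
The network is a chain, that is, a directed path.\footnote{\citet{CJP26} display this assumption as a condition on node degrees, and explain and use it as saying that the network is a path. We adopt that meaning.}
\end{assumption}

\begin{assumption}\label{as:priced}
For every $\tau\ge0$, no $(\tau,0)$-DBCP equilibrium has eligible flow in an express lane at an edge and period with positive toll.
\end{assumption}

On a chain each group has one route. An admissible flow is therefore an arbitrary split $y^g_{e,1,t}+y^g_{e,2,t}=d^g$, chosen independently for each $e$, $t$, and $g\in G_e$. Let
\[
\Delta_{e,t}=\ell_e(x_{e,2,t})-\ell_e(x_{e,1,t})
\]
be the time saved in the express lane. Moving flow of group $g$ into that lane changes $C^g(\cdot\mid x)$ at the rate $\pi^g_{e,t}-v_t^g\Delta_{e,t}$. So, for a group with no budget constraint, \eqref{eq:equilibrium} says exactly that at every period and every edge of its route,
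\begin{equation}\label{eq:rule}
y^g_{e,1,t}>0\ \Longrightarrow\ v_t^g\Delta_{e,t}\ge\pi^g_{e,t},
\qquad\quad
y^g_{e,2,t}>0\ \Longrightarrow\ v_t^g\Delta_{e,t}\le\pi^g_{e,t}.
\end{equation}
This covers all groups under DBCP and the ineligible groups under CBCP. We call $v_t^g\Delta_{e,t}$ the \emph{willingness to pay} of group $g$.

\subsection{Main Result}
\label{sec:result}

The next two results are Thm.~5.6 and Cor.~5.7 of \citet{CJP26}, with the hypotheses we do not need removed.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:totals}--\ref{as:priced} hold and $\lambda_R\ge\lambda_E$. Then $f_D^\star\le f_C^\star$.
\end{theorem}

\begin{assumption}\label{as:strict}
The infimum $f_C^\star$ is attained by a policy and flow for which, at some edge $e$ and period $t$, the express lane carries eligible flow and $x_{e,1,t}<x_{e,2,t}$.
\end{assumption}

\begin{corollary}\label{cor:strict}
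Suppose Assumptions~\ref{as:totals}--\ref{as:strict} hold and $\lambda_R>\lambda_E$. Then $f_D^\star<f_C^\star$.
\end{corollary}

\subsection{Proof of Thm.~\ref{thm:main}}
\label{sec:proof}

We will resell the express lane space that eligible users occupy under CBCP to those of them who value it most. The lemma ensures that this can be done at a price between zero and the toll. When $e$ and $t$ are fixed, we omit them from the notation.

\begin{lemma}\label{lem:wtp}
Under Assumptions~\ref{as:chain} and~\ref{as:priced}, every $(\tau,B)$-CBCP equilibrium satisfies
\[
0\le v_t^g\Delta_{e,t}\le\tau_{e,t}\qquad\text{for all }e\in E,\ t\in[T],\ g\in G_e^E.
\]
\end{lemma}

\begin{proof}
Fix $e$ and $t$. If $\Delta<0$, then $x_1>x_2\ge0$, so some group uses the express lane. Moving to the GP lane would lower its cost and violate no budget. Hence $\Delta\ge0$.

Let $g$ have the highest VoT in $G_e^E$, and suppose that $v^g\Delta>\tau$. Then $\Delta>0$, so $x_1<d_e/2$. The groups in $A=\{a\in G_e: v^a>v^g\}$ are ineligible and satisfy $v^a\Delta>\tau$. By \eqref{eq:rule} they lie wholly in the express lane, so their total demand is less than $d_e/2$.

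Now form a new flow. At $(e,t)$, put in the express lane all of $A$ and a positive amount of $g$, small enough to keep the total below $d_e/2$. Put everyone else in the GP lane. The new time saving $\Delta'$ is positive, and we charge everyone the toll $v^g\Delta'>0$. Express users have VoT at least $v^g$ and GP users have VoT at most $v^g$, so \eqref{eq:rule} holds. At all other edge--period pairs, charge nothing and split each group evenly, which also satisfies \eqref{eq:rule}. This is an equilibrium without discounts in which $g$ uses a tolled lane, contradicting Assumption~\ref{as:priced}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $y$ be any $(\tau,B)$-CBCP equilibrium with $h(y,\tau)\le0$. It suffices to find a DBCP equilibrium that meets the planner's constraints at no greater societal cost.

\emph{Construction.} At each $(e,t)$, let $m=\sum_{g\in G_e^E}y_1^g$. Define $\hat y$ by leaving ineligible users in place and admitting eligible users to the express lane from the highest VoT downward, with ties broken arbitrarily, until their flow there is $m$. The other eligible users take the GP lane. Set
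\begin{equation}\label{eq:price}
p=\min\Big(\{\tau\}\cup\{v^g\Delta:\ g\in G_e^E,\ \hat y_1^g>0\}\Big).
\end{equation}
By Lemma~\ref{lem:wtp}, $0\le p\le\tau$, so $p=(1-\alpha)\tau$ for some $\alpha\in[0,1]$.

\emph{Feasibility.} The flows $\hat y$ and $y$ have the same ineligible flows and the same eligible totals. They therefore share $x$ and $\Delta$, and $h(\hat y,\tau)\le0$ by Assumption~\ref{as:totals}. Ineligible groups still satisfy \eqref{eq:rule}. An eligible group with flow in the express lane has $v^g\Delta\ge p$ by \eqref{eq:price}. For one with flow in the GP lane, $v^g\Delta$ is at most $\tau$ by the lemma, and at most every other entry of the minimum by the admission order and $\Delta\ge0$. Thus $v^g\Delta\le p$. So all groups satisfy \eqref{eq:rule}, and $\hat y$ is a $(\tau,\alpha)$-DBCP equilibrium.

\emph{Cost.} Apply \eqref{eq:equilibrium} to this equilibrium with the deviation $z=y$, and sum over eligible groups. At the discounted prices both flows involve the same eligible payment $P=\sum_{e,t}p_{e,t}m_{e,t}\ge0$, so
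\[
L^E(\hat y)+P\le L^E(y)+P.
\]
Since $L^I$ and $P^I$ are unchanged, \eqref{eq:societal} gives
\begin{equation}\label{eq:gap}
f_C(y,\tau)-f_D(\hat y,\tau,\alpha)=\lambda_E\big(L^E(y)-L^E(\hat y)\big)+(\lambda_R-\lambda_E)P,
\end{equation}
and both terms on the right are nonnegative.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:strict}]
Apply the construction to the optimum in Assumption~\ref{as:strict}. At the edge and period named there, $m>0$ and $\Delta>0$, and hence $\tau>0$ by Lemma~\ref{lem:wtp}. Then $p>0$ by \eqref{eq:price}, so $P>0$, and \eqref{eq:gap} yields $f_D^\star\le f_C^\star-(\lambda_R-\lambda_E)P<f_C^\star$.
\end{proof}

\begin{remark}[\textbf{Several GP Lanes}]
\citet[Remark~1]{CJP26} also allow $n$ identical GP lanes, so that the GP latency is $\ell_e(x_2/n)$. Thm.~\ref{thm:main} holds in that model as well. In the proof of the lemma, replace $x_2$ by $x_2/n$, the threshold $d_e/2$ by $d_e/(n+1)$, and the even split by a split in the ratio $1:n$. Nothing else changes.
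\end{remark}

\begin{remark}[\textbf{Assumption~\ref{as:priced} Cannot Be Dropped}]
Take one edge, one period, and $\ell_e(x)=x$. Let there be an ineligible group with VoT $1$ and an eligible group with VoT $2$, each with unit demand. Let $h$ require $\tau=1$ and no eligible express flow. With $B=0$, sending half of the ineligible group to the express lane gives a feasible CBCP equilibrium, so $f_C^\star<\infty$. At a feasible DBCP equilibrium, \eqref{eq:rule} for the eligible group would give $2\Delta\le1$. The ineligible group would then also avoid the express lane, making $\Delta=2$, a contradiction. Hence $f_D^\star=\infty$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We gave an elementary proof of the theorem of \citet{CJP26} that, under Assumptions~\ref{as:totals}--\ref{as:priced} and $\lambda_R\ge\lambda_E$, optimal discounts do at least as well as optimal credits. Identity \eqref{eq:gap} displays the two gains those authors identified: a better allocation of express lane space among eligible users, and the revenue collected from them. The only property of credit budgets that the proof uses is that they never prevent a move to the GP lane. This is why their coupling of decisions across edges and periods causes no difficulty. The argument does rely on each group having a single route, and it does not address networks with competing routes.

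\end{document}
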